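\documentclass[11pt]{report}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{question}[lemma]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}_0}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{Tr}

\title{Multidimensional scaling: Change of measure and non-uniform spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical multidimensional scaling (MDS) represents a compact metric measure space by the positive part of the spectrum of an operator built from its squared distances.
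We study how this representation, with all positive eigenvalues kept, depends on a measure of full support.
Suppose that the MDS map into $\ell^2$ is continuous, as it is for every finite space, and that the measure is multiplied by a density with values in $[a,b]\subset(0,\infty)$.
We prove that every MDS distance then changes by a factor of at most $(b/a)^{1/4}$, and that this constant is sharp.
We next consider the geodesic sphere $(S^n,d)$, $n\ge1$, with a non-uniform measure $\mu$.
If $\mu$ has positive Hausdorff dimension, then MDS is a bi-Lipschitz embedding of the snowflake $(S^n,\sqrt d)$ exactly when $\mu$ is comparable to its antipodal image $\mu^*$.
Whenever these two measures are comparable, squared MDS distances are asymptotic to $\pi\sqrt{h}\,d$ at each point of continuity of $h=\diff\mu^*/\diff\mu$.
Finally, convergence of measures in total variation does not imply uniform convergence of MDS distances.
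The MDS distances of random samples do converge uniformly, almost surely, if the MDS map is H\"older and the mass of every ball is bounded below by a power of its radius.
\end{abstract}

\tableofcontents

\chapter{Introduction}

Classical multidimensional scaling (MDS) produces a Euclidean configuration from a table of distances.
One double-centers the matrix of squared distances, discards the negative eigenvalues, and reads coordinates from the remaining eigenvectors.
Kassab~\cite{Kassab} extended the procedure to a metric measure space $(X,d,\mu)$.
The matrix becomes an integral operator $T_\mu$, and the output is a map $f_\mu$ with one coordinate for each positive eigenvalue.
We call $\mu$ \emph{admissible} if it has full support and $f_\mu$ is a continuous map into $\ell^2$, and we then write
\[ d_\mu(x,y)=\|f_\mu(x)-f_\mu(y)\|. \]
On a finite space, every measure of full support is admissible.
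All of our results concern this full embedding rather than its truncations to $\R^m$.

The measure records how the data were sampled, so one would like to know how much of the resulting shape is due to it.
For Euclidean data $d_\mu=d$, and the measure plays no role.
For other spaces, Kassab asked whether the embeddings converge when the measure varies on a fixed space.
She also asked what MDS does to a geodesic sphere with a non-uniform measure, for instance to a circle whose two halves carry the masses $\frac23$ and $\frac13$, and what the discarded eigenvalues signify~\cite[Chapters~8 and~9]{Kassab}.

In Theorem~\ref{thm:change} we show that if $\mu$ is admissible and $\nu=\rho\mu$ with $0<a\le\rho\le b$, then $\nu$ is admissible and
\[ (b/a)^{-1/4}\,d_\mu(x,y)\ \le\ d_\nu(x,y)\ \le\ (b/a)^{1/4}\,d_\mu(x,y)\qquad\text{for all }x,y\in X. \]
The estimate is multiplicative, holds at every scale, and involves neither a spectral gap nor the size or dimension of $X$.
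Its constant is the best possible.
Furthermore, once the negative eigenvalues are retained, the change of measure acts on the configuration as a bounded Lorentz transformation.
The embedding is unaffected by all such changes exactly when there are no negative eigenvalues.

Our main example is the geodesic sphere $S^n$, $n\ge1$, for which the uniform measure is known to give $d_\mu=\sqrt{\pi d}$ \cite{KST,LM}.
Let $\mu$ have full support, and let $\mu^*$ be its image under $x\mapsto-x$.
We show that $d_\mu=\sqrt{\pi d}$ if and only if $\mu=\mu^*$.
If $\mu$ has positive Hausdorff dimension, then by Theorem~\ref{thm:iff}
\[ f_\mu\text{ is a bi-Lipschitz embedding of }(S^n,\sqrt d)\quad\Longleftrightarrow\quad \kappa^{-1}\mu\le\mu^*\le\kappa\mu\ \text{ for some }\kappa. \]
This covers all absolutely continuous measures of full support and many singular ones, and the hypothesis on the dimension cannot be omitted.
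Whenever $\mu$ and $\mu^*$ are comparable in this sense, whatever their dimension, Theorem~\ref{thm:local} gives the exact local law
\[ \lim_{x,y\to x_0}\frac{d_\mu(x,y)^2}{d(x,y)}=\pi\sqrt{\frac{\diff\mu^*}{\diff\mu}(x_0)} \]
at each point $x_0$ where $\diff\mu^*/\diff\mu$ is continuous.
So the local scale of the embedding depends on how densely the \emph{opposite} side of the sphere was sampled.
In Kassab's example, small distances on the heavy half are $2^{-1/4}$ times those for the uniform measure, and on the light half they are $2^{1/4}$ times those.

We also address convergence.
There are positive continuous densities on $S^n$ that tend to the uniform one in total variation, while the diameters of their embeddings tend to infinity.
Random samples behave better.
Suppose that $f_\mu$ is H\"older and that balls of small radius $r$ have mass at least $cr^q$.
Theorem~\ref{thm:sample} shows that, almost surely, the full MDS distances of an i.i.d.\ sample converge to $d_\mu$ uniformly over all pairs of sample points.

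Chapter~\ref{chap:related} discusses related work, and Chapter~\ref{chap:prelim} fixes notation and collects the tools that we quote.
In Chapter~\ref{chap:change} we express MDS distances by a variational formula that does not mention eigenfunctions, and deduce the change of measure theorem.
Chapter~\ref{chap:sphere} is devoted to spheres and Chapter~\ref{chap:convergence} to convergence.
We close with open questions in Chapter~\ref{chap:conclusion}.

\chapter{Related Work}
\label{chap:related}

MDS on metric measure spaces is defined in~\cite{Kassab,ABK}, where the embedding of the uniform circle is computed.
Kroshnin, Stepanov and Trevisan~\cite{KST} and Lim and M\'emoli~\cite{LM} showed that spheres and flat tori $(S^1)^n$ with their uniform measures are sent to snowflakes.
Ma and Stepanov~\cite{MS} treated other symmetric spaces.
They showed that $T_\mu$ is not trace class on $\mathbb{RP}^n$ for odd $n>1$, so that admissibility is a real restriction.
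These computations use an invariant measure, for which the eigenfunctions are known in advance.
For general measures, Kroshnin, Ma and Stepanov~\cite{KMS} proved that the numbers of positive and of negative eigenvalues are the same for all measures of full support.
Theorem~\ref{thm:change} is a quantitative counterpart for the embedding itself.
The influence of the sampling density on diffusion maps is described in~\cite{CL}.

Perturbation bounds for classical MDS near a Euclidean configuration go back to Sibson~\cite{Sibson}; see also~\cite{AJP}.
The convergence of eigenvalues and eigenfunctions under sampling is studied in~\cite{KG,Bengio}.
For spaces converging in the Gromov--Wasserstein distance, \cite[Theorem~5.4]{KST} gives $L^2$ convergence of a fixed number of coordinates in the presence of a spectral gap.
The stability theorem of~\cite[Section~6]{LM} keeps all positive eigenvalues, and rests on the fact that taking positive parts is nonexpansive in the Hilbert--Schmidt norm.
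Such estimates do not control an individual distance $d_\mu(x,y)$, which involves diagonal values of the kernel of the positive part.

Several of our tools are borrowed.
The formula in Lemma~\ref{lem:variational} is the $K$-method of real interpolation for a pair of Hilbert spaces~\cite{BL}.
The resulting comparison of norms is a form of the L\"owner--Heinz inequality, which plays a similar role for operators on Krein spaces~\cite{Curgus}.
The local law uses a theorem of Davies~\cite{Davies} on Schur multipliers.
The comparison of regularized covariances in Lemma~\ref{lem:covariance} is standard in kernel regression; see for example~\cite{CD}.

\chapter{Preliminaries}
\label{chap:prelim}

\section{MDS on Metric Measure Spaces}

Throughout, $(X,d)$ is a compact metric space with at least two points, and $B(x,r)$ is an open ball.
The letter $\mu$ denotes a Borel probability measure of full support, and $L^2_0(\mu)$ is the space of square-integrable real functions of mean zero.
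We write $\cM$ for the space of finite signed measures of total mass zero, and $\alpha(u)=\int u\diff\alpha$.
For $\alpha,\beta\in\cM$, put
\[ U\alpha(x)=-\frac12\int d(x,y)^2\,\alpha(\diff y),\qquad [\alpha,\beta]=\beta(U\alpha). \]
The form $[\cdot,\cdot]$ is symmetric and does not depend on $\mu$, and $[\delta_x-\delta_y,\delta_x-\delta_y]=d(x,y)^2$.

The \emph{MDS operator} acts on $L^2_0(\mu)$ by $T_\mu g=U(g\mu)-\mu(U(g\mu))$.
It is the compact self-adjoint operator whose kernel $K_\mu$ is the double-centering of $-\frac12d^2$.
Let $\lambda_k$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\phi_k$.
Since $\phi_k=\lambda_k^{-1}T_\mu\phi_k$, each $\phi_k$ is a Lipschitz function on $X$.

\begin{definition}
The \emph{MDS map} is $f_\mu=(\sqrt{\lambda_k}\,\phi_k)_{\lambda_k>0}$.
We also put $f^-_\mu=(\sqrt{-\lambda_k}\,\phi_k)_{\lambda_k<0}$ and $F_\mu=(f_\mu,f_\mu^-)$, and for $\alpha\in\cM$ we set
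\[ \|\alpha\|_\mu^2=\sum_k|\lambda_k|\,\alpha(\phi_k)^2\in[0,\infty]. \]
The measure $\mu$ is \emph{admissible} if $f_\mu$ is a continuous map into $\ell^2$.
\end{definition}

\begin{lemma}\label{lem:mercer}
\emph{(a)} Let $\mu$ be admissible.
Then $F_\mu$ is a continuous map into $\ell^2$, and for $\alpha,\beta\in\cM$ we have $\|\alpha\|_\mu=\|\int F_\mu\diff\alpha\|<\infty$ and
\begin{equation}\label{eq:signed}
[\alpha,\beta]=\sum_k\lambda_k\,\alpha(\phi_k)\beta(\phi_k),\qquad |[\alpha,\beta]|\le\|\alpha\|_\mu\|\beta\|_\mu .
\end{equation}
In particular,
\begin{equation}\label{eq:half}
d_\mu(x,y)^2=d(x,y)^2+\|f_\mu^-(x)-f^-_\mu(y)\|^2=\tfrac12\left(d(x,y)^2+\|\delta_x-\delta_y\|_\mu^2\right).
\end{equation}
\emph{(b)} If $\|\delta_x-\delta_y\|_\mu$ is bounded by a continuous function on $X\times X$ that vanishes on the diagonal, then $\mu$ is admissible.
\end{lemma}

\begin{proof}
(a) By Dini's theorem, $\sum_{\lambda_k>0}\lambda_k\phi_k^2$ converges uniformly.
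So $\langle f_\mu(x),f_\mu(y)\rangle$ is a continuous kernel for the positive part of $T_\mu$.
Subtracting $K_\mu$, we see that the negative part also has a continuous kernel.
By Mercer's theorem, its eigenfunction expansion converges uniformly.
Hence $f_\mu^-$ is continuous and $K_\mu(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y)$ uniformly.
Integrating against $\alpha\otimes\beta$ gives~\eqref{eq:signed}, and $\alpha=\beta=\delta_x-\delta_y$ gives~\eqref{eq:half}.

(b) The $\phi_k$ have mean zero, so $\|F_\mu(x)\|^2\le\int\|\delta_x-\delta_y\|_\mu^2\,\mu(\diff y)<\infty$.
Furthermore, $\|F_\mu(x)-F_\mu(y)\|=\|\delta_x-\delta_y\|_\mu$.
\end{proof}

\section{Operator Theory}

We denote by $\cS_p$ the class of compact operators whose singular values are $p$-summable.

\begin{theorem}[Davies~\cite{Davies}]\label{thm:davies}
Let $1<p<\infty$, let $(A_{ij})$ be the matrix of an operator in $\cS_p$ in some orthonormal basis, and let $s_i>0$.
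Then $\big(\frac{s_i-s_j}{s_i+s_j}A_{ij}\big)$ is the matrix of an operator in $\cS_p$.
\end{theorem}

The next lemma is needed only in Section~\ref{sec:samples}.

\begin{lemma}\label{lem:covariance}
Let $\xi_1,\xi_2,\ldots$ be bounded i.i.d.\ random vectors in $\ell^2$, with mean zero and covariance $\Lambda\ne0$.
Let $S_N$ be the covariance of the empirical distribution of $\xi_1,\ldots,\xi_N$, and let $\eps_N=(\log N)^2/N$.
Almost surely $\|S_N-\Lambda\|\to0$, and for all large $N$
\[ \tfrac12(\Lambda+\delta)\le S_N+\delta\le2(\Lambda+\delta)\qquad\text{for every }\delta\ge\eps_N. \]
\end{lemma}

\begin{proof}
The first claim is the law of large numbers in Hilbert space.
For the second we use Bernstein's inequality in the following form~\cite[Theorem~7.7.1]{Tropp}.
If the $Y_i$ are independent, self-adjoint and centered, with $\|Y_i\|\le R$ and $\sum_i\mathbb E\,Y_i^2\le V$, then for $t\ge\|V\|^{1/2}+R/3$
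\[ \mathbb P\Big(\Big\|\sum_iY_i\Big\|>t\Big)\le 8\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big). \]
The bound does not involve the dimension, so it passes from matrices to operators by finite-dimensional compression.

Put $\zeta_i=(\Lambda+\eps_N)^{-1/2}\xi_i$, so that $\|\zeta_i\|^2\le R:=C/\eps_N$.
Take $Y_i=\zeta_i\otimes\zeta_i-\mathbb E\,\zeta_i\otimes\zeta_i$, $V=NR\,\Lambda(\Lambda+\eps_N)^{-1}$ and $t=N/4$.
For large $N$, we get $\|\frac1N\sum_iY_i\|\le\frac14$ outside an event of probability $C\eps_N^{-1}e^{-cN\eps_N}$.
By Hoeffding's inequality in Hilbert space~\cite[Theorem~3.5]{Pinelis}, $\|\frac1N\sum_i\zeta_i\|\le\frac12$ outside an event of probability $2e^{-N/(8R)}$.
These probabilities are summable in $N$.
Outside both events,
\[ \|(\Lambda+\eps_N)^{-1/2}(S_N-\Lambda)(\Lambda+\eps_N)^{-1/2}\|\le\tfrac12, \]
which gives the claim.
\end{proof}

\chapter{MDS under a Change of Measure}
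\label{chap:change}

By~\eqref{eq:half}, the measure affects $d_\mu$ only through the seminorm $\|\cdot\|_\mu$.
Individual eigenfunctions can change a great deal when $\mu$ does, so we first describe this seminorm without them.

\section{A Variational Formula}

For $\alpha\in\cM$ and $t>0$, define
\begin{equation}\label{eq:E}
E_\mu(\alpha,t)=\inf_{g\in L^2_0(\mu)}\left\{\int g^2\diff\mu+\frac1{t^2}\Var_\mu U(\alpha-g\mu)\right\}.
\end{equation}

\begin{lemma}\label{lem:variational}
Let $a_k=\alpha(\phi_k)$.
Then
\[ E_\mu(\alpha,t)=\sum_k\frac{\lambda_k^2a_k^2}{\lambda_k^2+t^2}\qquad\text{and}\qquad\|\alpha\|_\mu^2=\frac2\pi\int_0^\infty E_\mu(\alpha,t)\diff t. \]
The infimum in~\eqref{eq:E} is attained at $g_t$, and $t^{-1}U(\alpha-g_t\mu)$ differs from $u_t$ by a constant, where
\begin{equation}\label{eq:gu}
g_t=\sum_k\frac{\lambda_k^2a_k}{\lambda_k^2+t^2}\,\phi_k,\qquad u_t=\sum_k\frac{t\lambda_ka_k}{\lambda_k^2+t^2}\,\phi_k .
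\end{equation}
\end{lemma}

\begin{proof}
For $g\in L_0^2(\mu)$ we have $\int g\,U\alpha\diff\mu=\alpha(U(g\mu))$.
This equals $\lambda_ka_k$ if $g=\phi_k$.
It vanishes if $T_\mu g=0$, because the continuous function $U(g\mu)$ is then constant on the support of $\mu$, which is $X$.
So $U\alpha=\sum_k\lambda_ka_k\phi_k$ in $L^2(\mu)$, up to a constant.

A component of $g$ in $\ker T_\mu$ only increases the expression in~\eqref{eq:E}.
For $g=\sum_kb_k\phi_k$, the expression is $\sum_k\big(b_k^2+t^{-2}\lambda_k^2(a_k-b_k)^2\big)$.
We minimize term by term, and then use $\int_0^\infty\lambda^2(\lambda^2+t^2)^{-1}\diff t=\frac\pi2|\lambda|$.
\end{proof}

Termwise integration also shows that
\[ \int_0^\infty\|g_t\|_{L^2(\mu)}^2\diff t=\int_0^\infty\|u_t\|_{L^2(\mu)}^2\diff t=\frac\pi4\|\alpha\|_\mu^2 . \]

\begin{definition}\label{def:omega}
If $0<\|\alpha\|_\mu<\infty$, we attach to $\alpha$ the two probability measures
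\[ \omega_\alpha=\frac{4}{\pi\|\alpha\|^2_\mu}\Big(\int_0^\infty g_t^2\diff t\Big)\mu,\qquad \omega'_\alpha=\frac{4}{\pi\|\alpha\|^2_\mu}\Big(\int_0^\infty u_t^2\diff t\Big)\mu. \]
\end{definition}

The next estimate says that $\alpha$ can be lengthened only by removing mass where $\omega_\alpha$ lives or by adding mass where $\omega_\alpha'$ lives.

\begin{proposition}\label{prop:two-measures}
Let $\nu=\rho\mu$ be a probability measure with $\rho>0$.
If $0<\|\alpha\|_\mu<\infty$, then
\[ \|\alpha\|_\nu^4\le\omega_\alpha(\rho^{-1})\;\omega'_\alpha(\rho)\;\|\alpha\|_\mu^4 . \]
If $\|\alpha\|_\mu=0$, then $\|\alpha\|_\nu=0$.
\end{proposition}

\begin{proof}
Let $c>0$.
Since $g_t\mu=(g_t/\rho)\nu$, we may test $E_\nu(\alpha,ct)$ with $g=g_t/\rho$.
This gives
\[ E_\nu(\alpha,ct)\le\int g_t^2\rho^{-1}\diff\mu+c^{-2}\int u_t^2\rho\diff\mu, \]
which holds trivially if $g_t/\rho\notin L^2(\nu)$.
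If $\|\alpha\|_\mu=0$, the right side vanishes.
Otherwise, Lemma~\ref{lem:variational} yields
\[ \|\alpha\|_\nu^2=\frac{2c}\pi\int_0^\infty E_\nu(\alpha,ct)\diff t\le\frac12\Big(c\,\omega_\alpha(\rho^{-1})+c^{-1}\omega_\alpha'(\rho)\Big)\|\alpha\|_\mu^2, \]
and we optimize over $c$.
\end{proof}

\section{The Change of Measure Theorem}

We equip the target space $\ell^2$ of $F_\mu$ with the indefinite form $\sum_k\sgn(\lambda_k)v_kw_k$, in addition to its usual norm.

\begin{theorem}\label{thm:change}
Let $\mu$ be admissible, let $\nu=\rho\mu$ be a probability measure with $0<a\le\rho\le b$, and put $\kappa=b/a$.
Then $\nu$ is admissible, and
\[ \kappa^{-1/4}d_\mu\le d_\nu\le\kappa^{1/4}d_\mu . \]
Furthermore, there is an invertible linear map $L$ that preserves the indefinite forms, with $\|L^{\pm1}\|\le\kappa^{1/4}$, such that $F_\nu-LF_\mu$ is constant on $X$.
\end{theorem}

\begin{proof}
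Proposition~\ref{prop:two-measures} gives $\|\alpha\|_\nu\le\kappa^{1/4}\|\alpha\|_\mu$ for all $\alpha\in\cM$.
So $\nu$ is admissible by Lemma~\ref{lem:mercer}, and exchanging the measures gives $\|\alpha\|_\mu\le\kappa^{1/4}\|\alpha\|_\nu$.
The bounds on $d_\nu$ follow from~\eqref{eq:half}.

Define $L\int F_\mu\diff\alpha=\int F_\nu\diff\alpha$.
The vectors $\int F_\mu\diff\alpha$ are dense in the target of $F_\mu$, as the choice $\alpha=\phi_k\mu$ shows, and likewise for $\nu$.
So $L$ extends to an invertible map with the stated bounds.
By~\eqref{eq:signed} it preserves the indefinite forms.
Taking $\alpha=\delta_x-\delta_y$ shows that $F_\nu-LF_\mu$ is constant.
\end{proof}

The constant $\kappa^{1/4}$ is sharp for every $\kappa$, by Corollary~\ref{cor:hemispheres} below.
We now determine when the measure has no effect at all.

\begin{lemma}\label{lem:uncorrelated}
Let $\mu$ and $\nu$ be admissible, with $d_\mu=d_\nu$.
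Then every coordinate of $f_\mu$ is uncorrelated under $\nu$ with every coordinate of $f_\mu^-$.
\end{lemma}

\begin{proof}
An isometry between subsets of Hilbert spaces extends to an affine isometry of their closed affine hulls.
So each coordinate of $f_\mu$ is a continuous affine function of $f_\nu$.
By~\eqref{eq:half}, the same holds for $f_\mu^-$ and $f_\nu^-$.
The coordinates of $f_\nu$ are orthogonal in $L^2_0(\nu)$ to those of $f_\nu^-$.
\end{proof}

\begin{corollary}
Let $\mu$ be admissible.
Then $d_\nu=d_\mu$ for all $\nu$ as in Theorem~\ref{thm:change} if and only if $T_\mu$ has no negative eigenvalue.
\end{corollary}

\begin{proof}
If $T_\mu$ has no negative eigenvalue, then neither has $T_\nu$, because $L$ preserves the forms.
So $d_\nu=d=d_\mu$.

Conversely, suppose that $d_\nu=d_\mu$ for all such $\nu$.
Fix $x\neq y$, and let $\nu$ tend weakly to $\frac12(\delta_x+\delta_y)$ in Lemma~\ref{lem:uncorrelated}.
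We get $(\phi_i(x)-\phi_i(y))(\phi_j(x)-\phi_j(y))=0$ whenever $\lambda_i>0>\lambda_j$.
Since $d_\mu\ge d$, the first factor is nonzero for some $i$.
So every $\phi_j$ with $\lambda_j<0$ would be constant, which is impossible.
\end{proof}

\chapter{MDS of the Sphere}
\label{chap:sphere}

In this chapter, $X$ is the unit sphere $S^n\subset\R^{n+1}$, $n\ge1$, with its geodesic metric, and $\sigma$ is the uniform probability measure.
The image of a measure $\alpha$ under $x\mapsto-x$ is written $\alpha^*$.
We treat in turn measures that are equal to their antipodal image, measures that are comparable to it, and measures that are not.

\section{Symmetric Measures}

Define
\[ G(x,y)=\tfrac12d(-x,y)^2=\tfrac12(\pi-d(x,y))^2,\qquad G\alpha(x)=\int G(x,y)\,\alpha(\diff y)=-U\alpha(-x). \]
Let $\cH_l$ be the space of spherical harmonics of degree $l$; its dimension is of order $l^{n-1}$.
The spectrum of the uniform sphere is computed in~\cite{KST,LM}.
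We include a short derivation of the form that we need.

\begin{lemma}\label{lem:gamma}
Put $b=\frac{n+1}2$.
For $l\ge1$, the operator $g\mapsto G(g\sigma)$ acts on $\cH_l$ as multiplication by
\[ \gamma_l=\frac14\left(\frac{\Gamma(b)\,\Gamma(l/2)}{\Gamma(l/2+b)}\right)^2=c_n\,l^{-(n+1)}\big(1+O(1/l)\big),\qquad c_n>0. \]
\end{lemma}

\begin{proof}
With $t=\langle x,y\rangle$, we have the uniformly convergent expansion
\[ G(x,y)=\frac12\Big(\frac\pi2+\arcsin t\Big)^2=\frac{\pi^2}8+\sum_{j\ge1}\frac{2^{j-2}\,\Gamma(j/2)^2}{j!}\,t^j. \]
By the Funk--Hecke formula, the kernel $t^j$ acts on $\cH_l$ by $\frac{\Gamma(b)\,j!}{2^j\,i!\,\Gamma(l+i+b)}$ if $j=l+2i$ with $i\ge0$, and by zero otherwise.
Hence
\[ \gamma_l=\frac{\Gamma(b)}4\sum_{i\ge0}\frac{\Gamma(l/2+i)^2}{i!\,\Gamma(l+i+b)}. \]
Gauss's formula for ${}_2F_1(\frac l2,\frac l2;l+b;1)$ evaluates the sum, and Stirling's formula gives the asymptotics.
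\end{proof}

Let $H$ be the Hilbert space of functions $u=\sum_lu_l$ with $u_l\in\cH_l$, taken modulo constants, with
\[ (u,u)=\sum_{l\ge1}\gamma_l^{-1}\|u_l\|^2_{L^2(\sigma)}<\infty. \]
By Lemma~\ref{lem:gamma}, this is the Sobolev space of order $\frac{n+1}2$ modulo constants, so it embeds in the continuous functions modulo constants.
For $\alpha\in\cM$, the functional $u\mapsto\alpha(u)$ is therefore bounded on $H$.
Comparing spherical harmonic components shows that it is represented by $G\alpha$:
\begin{equation}\label{eq:reproducing}
(G\alpha,u)=\alpha(u).
\end{equation}
For $\alpha=\delta_x-\delta_y$ this gives
\begin{equation}\label{eq:dipole}
(G\alpha,G\alpha)=2\pi d(x,y)-d(x,y)^2.
\end{equation}

\begin{lemma}\label{lem:basis}
Suppose that $\mu=\mu^*$.
Put $s_k=|\lambda_k|$ and $e_k=\sqrt{s_k}\,\phi_k$.
Then $e_k(-x)=-\sgn(\lambda_k)\,e_k(x)$, the $e_k$ form an orthonormal basis of $H$, and
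\begin{equation}\label{eq:ek}
(e_k,u)=s_k^{-1}\int e_ku\diff\mu\qquad(u\in H).
\end{equation}
Consequently $\|\alpha\|_\mu^2=(G\alpha,G\alpha)=\|\alpha\|_\sigma^2$ for all $\alpha\in\cM$.
\end{lemma}

\begin{proof}
Define $Sg=G(g\mu)-\mu(G(g\mu))$ on $L^2_0(\mu)$.
By~\eqref{eq:reproducing}, $\int g\,Sg\diff\mu=(G(g\mu),G(g\mu))$, which is positive unless $g=0$.
The operator $S$ preserves parity, and $T_\mu g(x)=-Sg(-x)$.
So $T_\mu$ equals $S$ on odd functions and $-S$ on even functions.
It follows that the $\phi_k$ have the stated parity, are complete in $L^2_0(\mu)$, and satisfy $S\phi_k=s_k\phi_k$.

Thus $e_k=s_k^{-1}G(e_k\mu)$ in $H$.
This gives~\eqref{eq:ek}, and hence orthonormality.
If $u\in H$ is orthogonal to every $e_k$, then $u$ is constant $\mu$-almost everywhere by~\eqref{eq:ek}, and so everywhere.
The last claim is Parseval's identity, since $\alpha(e_k)=(G\alpha,e_k)$.
\end{proof}

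\begin{proposition}\label{prop:symmetric}
A measure $\mu$ of full support is admissible with $d_\mu=\sqrt{\pi d}$ if and only if $\mu=\mu^*$.
Furthermore, every admissible $\mu$ satisfies
\begin{equation}\label{eq:uncertainty}
\|\alpha\|_\mu\|\alpha^*\|_\mu\ge\|\alpha\|_\sigma^2\qquad\text{and}\qquad d_\mu(x,y)\,d_\mu(-x,-y)\ge\pi d(x,y).
\end{equation}
\end{proposition}

\begin{proof}
If $\mu=\mu^*$, combine Lemma~\ref{lem:basis}, equation~\eqref{eq:dipole} and Lemma~\ref{lem:mercer}.

Conversely, suppose that $d_\mu=d_\sigma$.
By Lemma~\ref{lem:uncorrelated}, odd and even spherical harmonics are uncorrelated under $\mu$.
So $\mu(uw)=\mu(u)\mu(w)$ for all continuous odd $u$ and even $w$.
Applying this to the pairs $(u,w^2)$, $(uw,w)$ and $(u,w)$ gives $\mu(u)\mu(w^2)=\mu(u)\mu(w)^2$.
For nonconstant $w$ this forces $\mu(u)=0$, so $\mu=\mu^*$.

Finally, $\|\alpha\|^2_\sigma=\alpha(G\alpha)=-[\alpha,\alpha^*]$, and the first inequality in~\eqref{eq:uncertainty} follows from~\eqref{eq:signed}.
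For $\alpha=\delta_x-\delta_y$, equation~\eqref{eq:half} and the Cauchy--Schwarz inequality then give
\[ 2d_\mu(x,y)\,d_\mu(-x,-y)\ge d(x,y)^2+\|\alpha\|_\mu\|\alpha^*\|_\mu\ge2\pi d(x,y). \qedhere \]
\end{proof}

\section{The Local Law}

We now locate the measures of Definition~\ref{def:omega} when $\mu$ is symmetric.
No regularity of $\mu$ is assumed, so we have no explicit description of its eigenfunctions.
We use instead that multiplication by a linear function is self-adjoint on $L^2(\mu)$ and almost self-adjoint on $H$.

\begin{lemma}\label{lem:concentration}
Suppose that $\mu=\mu^*$.
For $x\ne y$, let $\omega_{x,y}$ and $\omega'_{x,y}$ be the measures attached to $\delta_x-\delta_y$.
Then $\omega'_{x,y}=\omega^*_{x,y}=\omega_{-x,-y}$, and
\[ \int|z-x|^2\,\omega_{x,y}(\diff z)\to0\qquad\text{uniformly as }d(x,y)\to0. \]
\end{lemma}

\begin{proof}
Let $\alpha=\delta_x-\delta_y$ and $v=G\alpha-\mu(G\alpha)=\sum_kv_ke_k$, where $v_k=\alpha(e_k)$.
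In the notation of Lemma~\ref{lem:basis}, formula~\eqref{eq:gu} reads
\begin{equation}\label{eq:gu-sphere}
g_t(z)=\sum_k\frac{s_kv_k}{s_k^2+t^2}\,e_k(z),\qquad u_t(-z)=-\sum_k\frac{t\,v_k}{s_k^2+t^2}\,e_k(z).
\end{equation}
These expressions make sense for every $v\in H$.
For a bounded Borel function $\varphi$, the quadratic forms
\[ v\mapsto\frac4\pi\int_0^\infty\!\!\int\varphi(z)\,g_t(z)^2\,\mu(\diff z)\diff t\qquad\text{and}\qquad v\mapsto\frac4\pi\int_0^\infty\!\!\int\varphi(z)\,u_t(-z)^2\,\mu(\diff z)\diff t \]
are bounded by $\|\varphi\|_\infty(v,v)$.
We have
\[ \int_0^\infty\frac{s_is_j\diff t}{(s_i^2+t^2)(s_j^2+t^2)}=\int_0^\infty\frac{t^2\diff t}{(s_i^2+t^2)(s_j^2+t^2)}=\frac{\pi}{2(s_i+s_j)}. \]
So both forms come from the same bounded operator $B$, whose matrix is
\[ B_{ij}=\frac{2}{s_i+s_j}\int\varphi\,e_ie_j\diff\mu . \]
This proves that $\omega'_{x,y}=\omega_{x,y}^*$ and that $\omega_{x,y}(\varphi)=(Bv,v)/(v,v)$.
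The equality $\omega^*_{x,y}=\omega_{-x,-y}$ holds because the antipodal map is an isometry that preserves $\mu$.

Now let $\varphi$ be a coordinate function of $\R^{n+1}$.
Define operators on $H$ by $Mu=\varphi\cdot(u-\mu(u))$ and $M_0u=\varphi\cdot(u-\sigma(u))$.
They differ by a bounded operator of rank at most one.
Let $\Pi_l$ be the projection of $L^2(\sigma)$ onto $\cH_l$.
In orthonormal coordinates for $H$, the only nonzero blocks of $M_0$ are $(\gamma_l/\gamma_{l'})^{1/2}\,\Pi_{l'}\varphi\Pi_l$ with $l'=l\pm1$.
So $M_0$ is bounded.
The corresponding blocks of its adjoint $M_0^\top$ are $(\gamma_{l'}/\gamma_{l})^{1/2}\,\Pi_{l'}\varphi\Pi_l$.
By Lemma~\ref{lem:gamma}, the blocks of $M_0-M_0^\top$ have norm $O(1/l)$ and rank $O(l^{n-1})$.
Therefore $M_0-M_0^\top$, and with it $M-M^\top$, belongs to $\cS_{n+1}$.

Let $M_{ij}=(Me_j,e_i)$.
By~\eqref{eq:ek} we have $\int\varphi\,e_ie_j\diff\mu=s_iM_{ij}=s_jM_{ji}$, and so
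\[ B_{ij}=\frac{s_iM_{ij}+s_jM_{ji}}{s_i+s_j}=\frac{M_{ij}+M_{ji}}2+\frac{s_i-s_j}{s_i+s_j}\cdot\frac{M_{ij}-M_{ji}}2. \]
By Theorem~\ref{thm:davies}, $B=\frac12(M+M^\top)+Z$ with $Z$ compact.

Return to the vector $v$ attached to $x$ and $y$, and write $r=d(x,y)$.
We have $(v,v)\ge\pi r$ by~\eqref{eq:dipole}, and $\|v\|_\infty\le2\pi r$ because $G$ is $\pi$-Lipschitz in each variable.
By~\eqref{eq:reproducing},
\[ (Mv,v)=\varphi(x)v(x)-\varphi(y)v(y)=\varphi(x)\,(v,v)+(\varphi(x)-\varphi(y))\,v(y)=\varphi(x)\,(v,v)+O(r^2). \]
Each $e_k$ is Lipschitz, so each coordinate of the unit vector $v/(v,v)^{1/2}$ is $O(\sqrt r)$.
These unit vectors thus tend weakly to zero along any sequence of pairs with $r\to0$, and hence $(Zv,v)/(v,v)\to0$.

We have shown that $\omega_{x,y}(\varphi)-\varphi(x)\to0$ uniformly, for each coordinate function $\varphi$.
The lemma follows because $|z-x|^2=2-2\langle z,x\rangle$.
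\end{proof}

\begin{theorem}\label{thm:local}
Let $\mu$ have full support on $S^n$, and suppose that $\mu^*=h\mu$ with $\kappa^{-1}\le h\le\kappa$.
Then $\mu$ is admissible and
\[ \kappa^{-1/4}\sqrt{\pi d}\le d_\mu\le\kappa^{1/4}\sqrt{\pi d}. \]
If $h$ is continuous at $x_0$, then $d_\mu(x,y)^2/d(x,y)\to\pi\sqrt{h(x_0)}$ as $x,y\to x_0$ with $x\ne y$.
\end{theorem}

\begin{proof}
Since $\mu^{**}=\mu$, we have $h(-z)=1/h(z)$ almost everywhere.
So the probability measure $\bar\mu$ proportional to $h^{1/2}\mu$ is symmetric, and $\mu=\rho\bar\mu$ with $\rho$ proportional to $h^{-1/2}$.
The first claims follow from Proposition~\ref{prop:symmetric} and Theorem~\ref{thm:change}.

Let $\alpha=\delta_x-\delta_y$, and form $\omega_{x,y}$ with respect to $\bar\mu$.
By Lemma~\ref{lem:concentration}, $\omega_{x,y}(\rho^{-1})\,\omega'_{x,y}(\rho)=\omega_{x,y}(h^{1/2})^2$.
Proposition~\ref{prop:two-measures}, applied to $\alpha$ and to $\alpha^*$, therefore gives
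\[ \|\alpha\|_\mu^2\le\omega_{x,y}(h^{1/2})\,\|\alpha\|_\sigma^2,\qquad\|\alpha^*\|_\mu^2\le\omega_{x,y}(h^{-1/2})\,\|\alpha\|_\sigma^2. \]
Together with~\eqref{eq:uncertainty}, these bounds yield
\[ \frac1{\omega_{x,y}(h^{-1/2})}\le\frac{\|\alpha\|_\mu^2}{\|\alpha\|_\sigma^2}\le\omega_{x,y}(h^{1/2}). \]
As $x,y\to x_0$, the measures $\omega_{x,y}$ concentrate at $x_0$ by Lemma~\ref{lem:concentration}.
So both outer terms tend to $\sqrt{h(x_0)}$.
We conclude by~\eqref{eq:half} and~\eqref{eq:dipole}.
\end{proof}

If $h$ is continuous everywhere, then MDS is infinitesimally the snowflake of the conformal metric with length element $\pi\sqrt h\diff s$.
The case $n=1$, $\kappa=2$ of the next statement is the example proposed in~\cite[Chapter~9]{Kassab}.

\begin{corollary}\label{cor:hemispheres}
Let $\kappa\ge1$, and let $\mu$ be uniform on each hemisphere of $S^n$, with $\kappa$ times as much mass in the north as in the south.
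Then $\kappa^{-1/4}\le d_\mu/d_\sigma\le\kappa^{1/4}$.
The ratio tends to $\kappa^{-1/4}$ at each point of the open northern hemisphere, and to $\kappa^{1/4}$ at each point of the open southern hemisphere.
In particular, both constants in Theorem~\ref{thm:change} are sharp.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:local} with $h=\kappa^{-1}$ in the north and $h=\kappa$ in the south.
\end{proof}

\section{Measures That Give a Snowflake}

To prove a converse to Theorem~\ref{thm:local}, we need lower bounds on $d_\mu$ when $\mu$ and $\mu^*$ are far from comparable.
In this section $p=n+2$, and $m$ exceeds by one the dimension of the space of polynomials of degree at most $p$ in $n$ variables.
Given $a\in S^n$ and $r>0$, the $j$-th \emph{annulus} is $B(a,2^{j+1}r)\setminus B(a,2^jr)$.

\begin{lemma}\label{lem:test}
Let $\mu$ be admissible, let $J$ be a positive integer, and suppose that $R=2^Jr\le1$.
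Suppose that at least $2m$ of the annuli with $0\le j<J$ have $\mu$-measure at least $w>0$.
Then there are $x,y\in B(-a,R)$ with
\[ d_\mu(x,y)^2\ge c\,r\sqrt{w/I},\qquad\text{where}\quad I=\int\Big(1+\frac{d(a,z)}r\Big)^{-2p}\mu^*(\diff z) \]
and $c>0$ depends only on $n$ and $J$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $n$ and $J$.
Among the given annuli, choose $A_1,\ldots,A_m$ so that no two are adjacent.
By the choice of $m$, there is a function
\[ g=\sum_{i=1}^m\frac{b_i}{\mu(A_i)}\mathbf 1_{A_i},\qquad\max_i|b_i|=1, \]
such that $\beta=g\mu$ annihilates all polynomials of degree at most $p$ in normal coordinates at $a$.
Then $\beta\in\cM$, its total variation is at most $m$, and $\|g\|^2_{L^2(\mu)}\le m/w$.

We first bound $G\beta$ from above.
Since $G$ is Lipschitz, $|G\beta|\le Cr$ everywhere.
The kernel $G$ is smooth off the diagonal.
It equals $\frac{\pi^2}2-\pi d+\frac12d^2$, and $d^2$ is smooth near the diagonal, so its derivatives of order $p+1$ are $O(d^{-p})$.
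For $d(a,z)\ge2R$, Taylor's formula therefore gives $|G\beta(z)|\le Cr^{p+1}d(a,z)^{-p}$.
Hence
\[ \|T_\mu g\|_{L^2(\mu)}\le\|U\beta\|_{L^2(\mu)}=\|G\beta\|_{L^2(\mu^*)}\le Cr\sqrt I. \]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:beta}
\|\beta\|_\mu^2\le\|g\|_{L^2(\mu)}\|T_\mu g\|_{L^2(\mu)}\le Cr\sqrt{I/w}.
\end{equation}

Next we bound the oscillation of $G\beta$ from below.
Choose $i$ with $|b_i|=1$.
Let $\psi$ be a smooth radial function that equals $1$ on $A_i$ and $0$ on the other chosen annuli, is supported in $B(a,2R)$, and has derivatives of order $j\le n+1$ bounded by $Cr^{-j}$.
Interpolating between $L^2(\sigma)$ and the Sobolev space of order $n+1$, we get
\[ (\psi,\psi)\le C\,r^{n/2}\cdot r^{n/2-(n+1)}=C/r. \]
By~\eqref{eq:reproducing}, $1=\beta(\psi)^2\le\beta(G\beta)\,(\psi,\psi)$, so $\beta(G\beta)\ge cr$.
As $\beta$ has total mass zero and is carried by $B(a,R)$, there are $x,y\in B(-a,R)$ with $|G\beta(-x)-G\beta(-y)|\ge cr$.

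The last quantity is $|[\beta,\delta_x-\delta_y]|$.
So~\eqref{eq:signed} and~\eqref{eq:half} give $c^2r^2\le2\,d_\mu(x,y)^2\|\beta\|_\mu^2$, and~\eqref{eq:beta} completes the proof.
\end{proof}

\begin{definition}
A measure has \emph{dimension at least $\eta$} if it vanishes on every Borel set of Hausdorff dimension less than $\eta$.
It has \emph{positive Hausdorff dimension} if this holds for some $\eta>0$.
\end{definition}

Absolutely continuous measures have this property, and so do measures with $\mu(B(x,r))\le Cr^\eta$.
If $\nu$ has dimension at least $\eta$, then by~\cite[Proposition~10.2]{Falconer}
\begin{equation}\label{eq:localdim}
\liminf_{r\to0}\frac{\log\nu(B(a,r))}{\log r}\ge\eta\qquad\text{for $\nu$-almost every }a.
\end{equation}

\begin{lemma}\label{lem:scales}
Let $\nu$ be a probability measure on $S^n$ of dimension at least $\eta>0$, not necessarily of full support.
There are $J$ and $C$, depending only on $n$ and $\eta$, such that for all $a$ in a set of positive $\nu$-measure there are arbitrarily small $r$ with the following properties.
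\begin{enumerate}
\item[\emph{(a)}] $\nu(B(a,2^ir))\le C\,2^{i(n+1)}\nu(B(a,r))$ for all $i\ge0$.
\item[\emph{(b)}] At least $2m$ of the annuli with $0\le j<J$ have $\nu$-measure at least $(2^{\eta/4}-1)\,\nu(B(a,r))$.
\end{enumerate}
\end{lemma}

\begin{proof}
A ball of radius $2^ir$ is covered by $C_n2^{in}$ Borel sets of diameter less than $r$.
The integral of $1/\nu(B(\cdot,r))$ over each of them is at most $1$.
By Fubini's theorem,
\begin{equation}\label{eq:covering}
\int\frac{\nu(B(a,2^ir))}{\nu(B(a,r))}\,\nu(\diff a)\le C_n2^{in}.
\end{equation}
Put
\[ \Delta_j(a)=\log_2\frac{\nu(B(a,2^{-j+1}))}{\nu(B(a,2^{-j}))}\ge0. \]
By~\eqref{eq:covering}, $\int\Delta_j^2\diff\nu\le C_0$, where $C_0$ depends only on $n$.
Set $\theta=\eta^2/(32C_0)$, and fix $J\ge2m/\theta$.

By~\eqref{eq:localdim} and Fatou's lemma, $\liminf_N\frac1N\sum_{j=1}^N\int\Delta_j\diff\nu\ge\eta$.
So there are infinitely many blocks $Q$ of $J$ consecutive positive integers with $\frac1J\sum_{j\in Q}\int\Delta_j\diff\nu\ge\eta/2$.
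For such a block, let $P(a)$ be the proportion of $j\in Q$ with $\Delta_j(a)\ge\eta/4$.
The other indices contribute at most $\eta/4$ to the average, so the Cauchy--Schwarz inequality gives $\eta/4\le(C_0\int P\diff\nu)^{1/2}$.
Thus $\int P\diff\nu\ge2\theta$, and $P\ge\theta$ on a set of measure at least $\theta$.
On this set, (b) holds with $r=2^{-\max Q}$.

By~\eqref{eq:covering}, the function $\sum_{i\ge0}2^{-i(n+1)}\nu(B(a,2^ir))/\nu(B(a,r))$ has integral at most $2C_n$.
So (a) holds with $C=4C_n/\theta$ outside a set of measure at most $\theta/2$.
Each of the infinitely many blocks thus provides a set of measure at least $\theta/2$ on which both properties hold.
The points that lie in infinitely many of these sets also have measure at least $\theta/2$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $\mu$ be a probability measure on $S^n$ with full support and positive Hausdorff dimension.
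The following are equivalent.
\begin{enumerate}
\item[\emph{(i)}] $f_\mu$ is a $\frac12$-H\"older map into $\ell^2$.
\item[\emph{(ii)}] $f_\mu$ is a bi-Lipschitz embedding of $(S^n,\sqrt d)$ into $\ell^2$.
\item[\emph{(iii)}] $\kappa^{-1}\mu\le\mu^*\le\kappa\mu$ for some $\kappa<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:local} shows that (iii) implies (ii), and (ii) clearly implies (i).
Assume (i), say $d_\mu^2\le Ad$, and let $\mu$ have dimension at least $\eta>0$.

We use the Besicovitch differentiation theorem~\cite[Theorem~2.12 and Corollary~2.14]{Mattila}.
It applies because geodesic balls are intersections of $S^n$ with concentric Euclidean balls.
The limit $h(a)=\lim_{t\to0}\mu^*(B(a,t))/\mu(B(a,t))$ exists $\mu$-almost everywhere, and $h\mu\le\mu^*$.
Suppose that $Y=\{h<\eps\}$ has positive $\mu$-measure.
Almost every $a\in Y$ is a density point of $Y$, and so there is $r_0=r_0(a)>0$ with
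\[ \mu^*(B(a,t))\le\eps\,\mu(Y\cap B(a,t))\qquad\text{for }t\le r_0. \]
Choose such a point $a$ for which Lemma~\ref{lem:scales} holds with $\nu=\mu|_Y/\mu(Y)$.
Let $r\to0$ along the radii provided by that lemma, and put $w_0=\mu(Y\cap B(a,r))$.

Property (a), used with $2^ir$ between $4$ and $8$, shows that $w_0/r^{n+1}$ stays bounded away from zero.
We split the integral $I$ of Lemma~\ref{lem:test} into annuli.
Since $2p>n+1$, for small $r$ we get
\[ I\le C\eps w_0\sum_{i\ge0}2^{i(n+1-2p)}+(2r/r_0)^{2p}\le C'\eps w_0, \]
where $C'$ depends only on $n$ and $\eta$.
By property (b), Lemma~\ref{lem:test} applies with $w=(2^{\eta/4}-1)w_0$.
It gives points $x,y$ with
\[ c\,r\,\eps^{-1/2}\le d_\mu(x,y)^2\le A\,2^{J+1}r. \]
Hence $\eps\ge c'A^{-2}$, where $c'>0$ depends only on $n$ and $\eta$.
It follows that $h\ge c'A^{-2}$ almost everywhere, and so $\mu^*\ge c'A^{-2}\mu$.
Applying the antipodal map gives the other inequality in (iii).
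\end{proof}

By~\eqref{eq:uncertainty}, conditions (i) and (ii) are equivalent for every measure of full support.
The hypothesis on the dimension is needed only to deduce (iii), and there it cannot be omitted.

\begin{proposition}\label{prop:atom}
For $a\in S^n$, the measure $\mu=\frac12(\sigma+\delta_a)$ satisfies \emph{(i)} and \emph{(ii)} but not \emph{(iii)}.
\end{proposition}

\begin{proof}
Condition (iii) fails at the atom.
For (i) and (ii), it suffices to prove that $\|\alpha\|_\mu\le C\|\alpha\|_\sigma$ for all $\alpha\in\cM$.
Form $g_t$ and $u_t$ with respect to $\sigma$.
Let $w_l$ be the $H$-norm of the component of $G\alpha$ in $\cH_l$, so that $\sum_{l\ge1}w_l^2=\|\alpha\|_\sigma^2$.
That component is bounded pointwise by $(\gamma_l\dim\cH_l)^{1/2}w_l\le Cw_l/l$.
For $t\ge1$, the choice $g=0$ in~\eqref{eq:E} thus gives $E_\mu(\alpha,t)\le Ct^{-2}\|\alpha\|_\sigma^2$.

For $t<1$, write $t=D^{-(n+1)}$.
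By~\eqref{eq:gu-sphere}, Lemma~\ref{lem:gamma} and the Cauchy--Schwarz inequality,
\[ u_t(a)^2\le\frac C{t^2}\Big(\sum_l\min\{1,l/D\}^2\,\frac{w_l}l\Big)^2\le\frac{C}{t^2D}\sum_l\min\{l/D,D/l\}^{1/2}\,w_l^2. \]
Let $\psi_t$ be the reproducing kernel of $\bigoplus_{1\le l\le D}\cH_l\subset L^2(\sigma)$ at $a$, scaled so that $\psi_t(a)=1$.
Both $\psi_t$ and $tT_\sigma^{-1}\psi_t$ have squared norm $O(D^{-n})$ in $L^2(\sigma)$.
We test~\eqref{eq:E} with the density, with respect to $\mu$, of
\[ \beta=\big(g_t+u_t(a)\,tT_\sigma^{-1}\psi_t\big)\sigma. \]
Up to a constant, $t^{-1}U(\alpha-\beta)$ equals $u_t-u_t(a)\psi_t$, which vanishes at $a$.
Therefore
\[ E_\mu(\alpha,t)\le CE_\sigma(\alpha,t)+CD^{-n}u_t(a)^2\le CE_\sigma(\alpha,t)+\frac Ct\sum_l\min\{l/D,D/l\}^{1/2}\,w_l^2. \]
The integral of the right side over $0<t<1$ is at most $C\|\alpha\|_\sigma^2$, and Lemma~\ref{lem:variational} completes the proof.
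\end{proof}

\chapter{Convergence of MDS}
\label{chap:convergence}

We now let the measure vary on a fixed space, and ask when the MDS distances converge uniformly.
Section~\ref{sec:tv} considers convergence in total variation, which is the setting of~\cite[Section~8.4]{Kassab}.
Section~\ref{sec:samples} considers random samples.

\section{Convergence in Total Variation}
\label{sec:tv}

If $\mu$ is admissible and $\mu_j=\rho_j\mu$ with $\rho_j\to1$ uniformly, then $d_{\mu_j}/d_\mu\to1$ uniformly by Theorem~\ref{thm:change}.
Convergence of the densities in $L^1$ is not enough.

\begin{proposition}\label{prop:tv}
Let $n\ge1$ and $a\in S^n$.
\begin{enumerate}
\item[\emph{(a)}] There are admissible measures $\mu_j$ on $S^n$, with positive continuous densities, such that $\mu_j\to\sigma$ in total variation and $\max d_{\mu_j}\to\infty$.
\item[\emph{(b)}] The measure with density proportional to $(1+\langle x,a\rangle)^2$ is not admissible.
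\end{enumerate}
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:test} with $J=2m$.
In both parts the densities will be bounded below near $a$, so we may take $w=cr^n$.
Since $2p>n+4$, we have
\[ \int\big(1+d(a,z)/r\big)^{-2p}\,d(a,z)^i\,\sigma(\diff z)\le Cr^{n+i}\qquad\text{for }i=0,4. \]

(a) Let $\mu_j$ have density proportional to $j^{-3}+\min\{1,\,j\,d(x,-a)^4\}$.
Then $\mu_j\to\sigma$ in total variation, and $\mu_j$ is admissible by Theorem~\ref{thm:change}.
With $r=1/j$ we get $I\le C(j^{-3}r^n+jr^{n+4})=2Cj^{-3}r^n$.
Hence $\max d_{\mu_j}^2\ge c\sqrt j$ for large $j$.

(b) The density of $\mu^*$ is $O(d(a,z)^4)$, so $I\le Cr^{n+4}$.
If $\mu$ were admissible, the bounded function $d_\mu^2$ would reach $c/r$ for every small $r$.
\end{proof}

Part (b) shows that the continuity of $f_\mu$, which is stated for all spaces in~\cite[Proposition~6.3.1]{Kassab}, can fail on the circle with a real-analytic density.
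The proof given there applies Mercer's theorem to the positive part of $T_\mu$, whose kernel need not be continuous.

\section{Convergence for Random Samples}
\label{sec:samples}

Let $X$ again be any compact metric space.
Let $x_1,x_2,\ldots$ be independent with law $\mu$, and let $\mu_N=\frac1N\sum_{i=1}^N\delta_{x_i}$, regarded as a measure on its support.
Then $d_{\mu_N}$ is the distance produced by classical MDS of the $N\times N$ distance matrix when all positive eigenvalues are kept.
The measure $\mu_N$ is typically singular with respect to $\mu$, so Theorem~\ref{thm:change} does not apply, but the variational formula does.

\begin{theorem}\label{thm:sample}
Let $\mu$ be admissible.
Suppose that there are positive constants $C$, $c$, $\theta$, $q$ such that $d_\mu\le Cd^\theta$, and $\mu(B(x,r))\ge cr^q$ for all $x\in X$ and $r\le1$.
Then almost surely
\[ \max_{1\le i,j\le N}\big|d_{\mu_N}(x_i,x_j)-d_\mu(x_i,x_j)\big|\to0 . \]
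\end{theorem}

\begin{proof}
Let $\Lambda$ and $\Sigma$ be the diagonal operators with entries $|\lambda_k|$ and $\sgn\lambda_k$.
The vectors $F_\mu(x_i)$ are bounded and centered, with covariance $\Lambda$.
We work on the event of Lemma~\ref{lem:covariance}, take $N$ large, and write $S=S_N$ and $\eps=\eps_N$.
Let $\alpha=\delta_{x_i}-\delta_{x_j}$ and $v=F_\mu(x_i)-F_\mu(x_j)$.
By~\eqref{eq:half} and Lemma~\ref{lem:variational}, it suffices to show that
\[ \int_0^\infty\big|E_{\mu_N}(\alpha,t)-E_\mu(\alpha,t)\big|\diff t\to0\qquad\text{uniformly in }i,j\le N. \]

By~\eqref{eq:signed}, for $\beta\in\cM$ we have $U\beta=\langle\Sigma\int F_\mu\diff\beta,F_\mu(\cdot)\rangle$ up to a constant.
The operator $Wg=\int gF_\mu\diff\mu_N$ on $L^2_0(\mu_N)$ satisfies $WW^\top=S$.
Using its polar decomposition, we rewrite~\eqref{eq:E} as
\begin{equation}\label{eq:ES}
E_{\mu_N}(\alpha,t)=\min_{g\in\ell^2}\Big\{\|g\|^2+t^{-2}\big\|S^{1/2}\Sigma(v-S^{1/2}g)\big\|^2\Big\}.
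\end{equation}
The same formula, with $\Lambda$ in place of $S$, gives $E_\mu(\alpha,t)$.

\emph{Large $t$.}
The minimum in~\eqref{eq:ES} equals $\langle(A^2+t^2)^{-1}w,w\rangle$, where $A=S^{1/2}\Sigma S^{1/2}$ and $w=S^{1/2}\Sigma v$.
We have $\|S^{1/2}-\Lambda^{1/2}\|\to0$, and $v$ is bounded.
So for each fixed $\delta>0$, the contribution of $t\ge\delta$ tends to zero uniformly.

\emph{Small $t$.}
For $0<\delta\le1$, let $\tau(\delta)$ be the supremum, over all vectors $v=F_\mu(x)-F_\mu(y)$, of
\[ \big\langle\delta(\Lambda+\delta)^{-1}v,v\big\rangle=\min_{g\in L_0^2(\mu)}\Big\{\delta\|g\|_{L^2(\mu)}^2+\Big\|v-\int gF_\mu\diff\mu\Big\|^2\Big\}. \]
The map $F_\mu$ is $\theta$-H\"older by~\eqref{eq:half}.
Taking for $g$ the difference of the normalized indicator functions of $B(x,r)$ and $B(y,r)$, we get $\tau(\delta)\le C(\delta r^{-q}+r^{2\theta})$.
Hence $\tau(\delta)\le C\delta^{2\theta/(q+2\theta)}$.
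Lemma~\ref{lem:variational} gives
\[ \int_0^\delta E_\mu(\alpha,t)\diff t=\sum_kv_k^2\arctan(\delta/|\lambda_k|)\le C\tau(\delta). \]

For the sample, we use that $\Sigma$ commutes with $\Lambda$.
By Lemma~\ref{lem:covariance},
\[ \Sigma S\Sigma\le2(\Lambda+\eps)\le4(S+\eps). \]
We insert this bound in~\eqref{eq:ES} and minimize in an eigenbasis of $S$.
The result is
\[ E_{\mu_N}(\alpha,t)\le\langle\chi_t(S)v,v\rangle,\qquad\text{where}\quad\chi_t(s)=\Big(s+\frac{t^2}{4(s+\eps)}\Big)^{-1}. \]
For $s>0$, considering the cases $s\ge\eps$ and $s<\eps$ separately, we find
\[ \int_0^\delta\chi_t(s)\diff t\le\min\Big\{\frac\delta s,\ \pi\sqrt{\frac{s+\eps}s}\Big\}\le\frac{C\delta}{s+\delta}+C\sqrt{\frac\eps s}\sqrt{\frac{\eps}{s+\eps}}. \]
Now $v=Wg$ for $g=\diff\alpha/\diff\mu_N$, and $\|g\|^2_{L^2(\mu_N)}\le2N$.
So $v$ lies in the range of $S$, and $\langle S^{-1}v,v\rangle\le2N$.
Furthermore, Lemma~\ref{lem:covariance} gives $\langle\delta(S+\delta)^{-1}v,v\rangle\le2\tau(\delta)$ for $\eps\le\delta\le1$.
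By the Cauchy--Schwarz inequality, for such $\delta$ we have
\[ \int_0^\delta E_{\mu_N}(\alpha,t)\diff t\le C\tau(\delta)+C\sqrt{N\eps\,\tau(\eps)}. \]
The last term equals $C\sqrt{\tau(\eps_N)}\,\log N$, which tends to zero.
Letting $N\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\begin{corollary}
The conclusion of Theorem~\ref{thm:sample} holds on $S^n$ for every measure whose density with respect to $\sigma$ is bounded above and bounded away from zero.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:change}, the hypotheses hold with $\theta=\frac12$ and $q=n$.
\end{proof}

In particular, the distortion described in Corollary~\ref{cor:hemispheres} appears in the ordinary MDS output of sufficiently large samples.

\chapter{Conclusion}
\label{chap:conclusion}

When the MDS map is continuous, a density bounded above and below acts on the full pseudo-Euclidean configuration by a Lorentz transformation.
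It changes MDS distances by at most the fourth root of the ratio of its bounds.
On a sphere, the relevant quantity is the ratio of the measure to its antipodal image.
For measures of full support and positive dimension, its boundedness decides whether the embedding is a bi-Lipschitz snowflake.
When it is bounded, its values at points of continuity give the local scale of the embedding.

Our method uses all positive eigenvalues at once, and it does not describe the embedding into $\R^m$ for a fixed $m$.
Some questions about the full embedding also remain.
Proposition~\ref{prop:atom} shows that the criterion of Theorem~\ref{thm:iff} must change for very singular measures.

\begin{question}
Which measures on $S^n$ that have full support, but do not have positive dimension, give a bi-Lipschitz snowflake?
\end{question}

On a sphere with a symmetric measure, $\omega_{x,y}$ concentrates at $x$ and $\omega'_{x,y}$ concentrates at the cut point of $x$.

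\begin{question}
On a closed Riemannian manifold whose volume measure is admissible, does $\omega'_{x,y}$ concentrate near the cut locus of $x$ as $y\to x$?
If so, what replaces the ratio $\diff\mu^*/\diff\mu$ in the local law?
\end{question}

Finally, the proof of Theorem~\ref{thm:sample} uses its two quantitative hypotheses only to obtain $\tau(\delta)=o(|\log\delta|^{-2})$.

\begin{question}
What is the weakest condition on an admissible measure under which the full MDS distances of random samples converge uniformly?
\end{question}

\end{document}
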